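# A Sharp Threshold and Exact Rate Exponents for Quadratic Spectral Density Estimators on Long-Range Dependent Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pumi and Lopes (2012) replace the periodogram in the Gaussian semiparametric estimator (GSE) by a consistent spectral density estimator. Their theorem for this choice covers only negative memory parameters. We show that a small relative error at the Fourier frequencies in use suffices for parameters of either sign, and we determine when a quadratic form in the data can deliver it. We work with fractionally integrated linear processes with bounded fourth moments, whose short-run spectrum is bounded and Hölder at the origin. Such quadratic estimators exist if and only if each memory parameter is confined in advance to an interval of length at most $1/4$. In the univariate case we also find the exact exponent of their minimax rate, which is the maximum over a segment of a harmonic function in a slit strip. For ARFIMA$(0,d,0)$ processes with $d\in[a,b]$ and $0<b-a<1/4$, the exponent at the first Fourier frequency is half the maximum of Jacobi's zeta function of modulus $1-4(b-a)$. This is about $0.05$ when $b-a=0.1$.

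## 1. Introduction

Consider a stationary $q$-dimensional process $\{X_t\}$ with memory parameter $\mathbf d=(d_1,\dots,d_q)'\in(-1/2,1/2)^q$ and spectral density matrix
$$f(\lambda)=\Delta(\lambda)f_Y(\lambda)\Delta(\lambda)^*,\qquad \Delta(\lambda)=\operatorname{diag}\{(1-e^{i\lambda})^{-d_r}\},\tag{1.1}$$
where the short-run spectrum $f_Y$ is bounded and tends to a positive definite matrix $G$ at the origin. VARFIMA processes are the standard example.

The GSE estimates $\mathbf d$ from the periodogram at the frequencies $\lambda_j=2\pi j/n$, $j\le m$. It is due to Künsch (1987) and Robinson (1995b) for $q=1$, and to Lobato (1999) and Shimotsu (2007) for general $q$. Pumi and Lopes (2012), henceforth PL, ask what is gained by substituting a less erratic estimator $f_n$ for the periodogram. Their theorem 3.1 gives consistency of the GSE when $f_n-f=o_P(n^{-\beta})$ on a parameter set $B$ and $\mathbf d\in[-\beta/2,0)^q\cap B$. They exclude positive parameters from this approach because $f$ is then unbounded. Their examples, the smoothed and the tapered periodogram, are quadratic forms in the data. So are lag-window, Welch and multitaper estimators; see Astfalck et al. (2024).

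Several particular estimators have been studied near a spectral pole. Hurvich and Beltrão (1993) showed that the periodogram has a persistent relative bias at each fixed $j$. Robinson (1994) proved relative consistency of the integrated periodogram, and Lobato and Robinson (1996) found that its limit law changes at $d=1/4$. Abadir et al. (2009) compared two estimators of the long-run variance, both of which use an estimate of $d$. Wen and Hurvich (2026) bound the error of the smoothed periodogram in a weighted integrated norm. We know of no earlier result that determines what the whole quadratic class can achieve at the lowest Fourier frequencies.

This paper answers that question in two steps. We first weaken the hypothesis of PL to consistency in relative error, which also makes sense under long-range dependence. Under a Hölder condition at the origin and a fourth moment condition, a quadratic estimator can satisfy the weaker hypothesis on $B$ exactly when $B$ has sup-norm diameter at most $1/4$. The position of $B$ plays no role. Then, for $q=1$, we find the exact exponent of the best quadratic rate at every frequency up to order $n^{-1/(2\alpha+1)}$, where $\alpha$ is the Hölder exponent. These are limits on spectral estimation, and hence on the route to consistency taken in theorem 3.1 of PL. They do not restrict the GSE itself, which is consistent even with the raw periodogram.

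The proofs borrow several ideas. Duality for linear minimax problems is developed in Donoho (1994), and Cai and Low (2004) showed that linear procedures can fail on nonconvex classes. Polyanskiy et al. (2017) bounded a dual problem of this kind by complex analysis. Critical values of Green functions govern polynomial approximation on disconnected sets (Fuchs, 1978). The constant $1/4$ comes from the same square integrability condition as in the equivalence theorems for mixed fractional Brownian motion of Cheridito (2001) and van Zanten (2007).

Section 2 gives the assumptions and two basic estimates. Section 3 treats consistency and Section 4 treats rates. Section 5 returns to the two examples of PL, and Section 6 concludes. All proofs are in Appendix A.

## 2. Preliminaries

Write $\omega=\omega(\lambda)=|1-e^{i\lambda}|$ and $\omega_j=\omega(\lambda_j)$, so that $\omega_j\asymp j/n$ for $1\le j\le n/2$. Integrals in $\lambda$ are over $[-\pi,\pi]$, and $\operatorname{Cov}(X_t,X_{t+h})=\int e^{ih\lambda}f(\lambda)\,d\lambda$. We use the following assumptions.

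**H1.** The density is given by (1.1). For a real positive definite $G$ and constants $\alpha>0$ and $K\ge0$,
$$\|f_Y(\lambda)-G\|\le K\|G\|\,\omega(\lambda)^\alpha\quad\text{for all }\lambda.$$

**H2.** $X_t-EX_t=\sum_{k\ge0}A_k\varepsilon_{t-k}$ with $\sum\|A_k\|^2<\infty$. Conditionally on its past, $\varepsilon_t$ has mean zero and covariance matrix $\mathrm I_q$, and $\sup_tE\|\varepsilon_t\|^4\le M_4<\infty$.

**Remark 2.1.** For $\alpha\le2$, H1 is assumption B1 of PL together with their standing assumption that $f_Y$ is bounded. H2 is their B2 with a uniform moment bound. No differentiability is required, and the mean is arbitrary.

We call $f_n$ *quadratic* if each entry $f_n^{rs}(\lambda_j)$ is a quadratic form in the $nq$ observations. The coefficients are nonrandom, but they need not be positive and may depend on $n,j,r,s$ in any way. For $q=1$ such a form is $X'QX$, where $X=(X_1,\dots,X_n)'$ and $Q$ is real and symmetric. Its *window* is $W(\lambda)=\sum_{t,u}Q_{tu}e^{i(t-u)\lambda}$. For a centered process, $E(X'QX)=\int Wf\,d\lambda$.

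The relative error on a band of frequencies is
$$\mathcal E_n(l,m)=\max_{l\le j\le m}\ \max_{r,s}\frac{|f_n^{rs}(\lambda_j)-f_{rs}(\lambda_j)|}{\{f_{rr}(\lambda_j)f_{ss}(\lambda_j)\}^{1/2}}.$$
We say that $f_n$ is *relatively consistent* if $\mathcal E_n(1,m)\to0$ in probability.

The estimator $\widehat{\mathbf d}$ of PL minimizes, over a compact set $\Theta\subset(-1/2,1/2)^q$,
$$S(\boldsymbol\delta)=\log\det\Big\{\frac1m\sum_{j=1}^m\operatorname{Re}\big[\Lambda_j(\boldsymbol\delta)^{-1}f_n(\lambda_j)(\Lambda_j(\boldsymbol\delta)^{-1})^*\big]\Big\}-\frac2m\sum_{r=1}^q\delta_r\sum_{j=1}^m\log\lambda_j,$$
where $\Lambda_j(\boldsymbol\delta)=\operatorname{diag}\{\lambda_j^{-\delta_r}e^{i(\pi-\lambda_j)\delta_r/2}\}$.

**Proposition 2.1.** *Assume (1.1), $\mathbf d\in\Theta$ and $1/m+m/n\to0$. If $f_n$ is Hermitian and relatively consistent, then $\widehat{\mathbf d}\to\mathbf d$ in probability.*

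The proof in PL uses $f_n(\lambda_j)-f(\lambda_j)=o_P(n^{-\beta})$ uniformly in $j\le m$. For $\mathbf d\in[-\beta/2,0)^q$ we have $f_{rr}(\lambda_j)\ge cn^{-\beta}$, so their hypothesis implies relative consistency.

We now introduce the estimators that attain our bounds. Let $I_n=w_nw_n^*$, with $w_n(\lambda)=(2\pi n)^{-1/2}\sum_{t=1}^nX_te^{it\lambda}$. For $\omega_1\le x\le1$, put $\tilde I(x)=I_n(\lambda_k)$, where $k\le n/6$ is determined by $\omega_k\le x<\omega_{k+1}$. Put $\tilde I(x)=0$ for $x>1$. Given numbers $a_1,\dots,a_q$ and a real function $v\in C_c^\infty(1,\infty)$, set
$$f_n^{rs}(\lambda_j)=\int_1^\infty v(x)\,x^{a_r+a_s}\,\tilde I^{rs}(\omega_jx)\,dx.\tag{2.1}$$
This is a Hermitian weighted sum of periodogram ordinates. As in PL, the weights differ from entry to entry. Define
$$\hat v(z)=\int_1^\infty v(x)x^{-z}\,dx,\qquad \|v\|_*=\|v\|_2+\|xv'\|_2,$$
and, for a given $L>0$,
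$$N(v;l,m)=\sup_{0\le\sigma\le L}|\hat v(\sigma)-1|+\frac{\|v\|_*}{\sqrt l}+\Big(\frac mn\Big)^\alpha\int_1^\infty|v(x)|x^\alpha\,dx.$$

**Lemma 2.1.** *Assume H1 and H2, with $\alpha\le1$ if $q>1$. Fix $r,s$, and put $\xi(x)=x^{d_r+d_s}\tilde I^{rs}(x)/\|G\|$ and $g_{rs}=e^{i\pi(d_r-d_s)/2}G_{rs}/\|G\|$.*

*(a) For $x\ge\omega_1$, $\ |E\xi(x)-g_{rs}|\le C\{(nx)^{-3/4}+x^\alpha\}$.*

*(b) For $y\ge\omega_1$ and real $\phi\in L^2(1,\infty)$, $\ \operatorname{Var}\int_1^\infty\phi(x)\xi(yx)\,dx\le C\|\phi\|_2^2/(ny)$.*

*(c) If $0\le d_r-a_r\le L/2$ for all $r$ and $m/n\le1/C$, then the estimator (2.1) satisfies*
$$\{E\,\mathcal E_n(l,m)^2\}^{1/2}\le C\{N(v;l,m)+(m/n)^\alpha\}.$$

*The constant depends only on $q,\alpha,K,M_4,L$, the condition number of $G$ and a bound $d^*<1/2$ on $\max_r|d_r|$.*

The lower bounds rest on the fact that the variance of a quadratic form controls its window.

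**Lemma 2.2.** *Let $\{X_t\}$ be scalar, centered and Gaussian with density $\omega^{-2a}$, $|a|<1/2$. Let $X'QX$ have window $W$ and standard deviation $\varsigma$. Put $\chi=\min(1,\omega/\omega_1)^{-2a}$. Then, for every measurable complex function $\phi$,*
$$|W|\,\omega^{-2a}\le Cn\varsigma\chi,\qquad \Big|\int W\omega^{-2a}\phi\,d\lambda\Big|^2\le Cn\varsigma^2\int|\phi|^2\chi\,d\lambda,\tag{2.2}$$
*provided the last integral is finite. Here $C$ depends only on $a$. If $Q\mathbf 1=0$, the same holds with $\chi=\min(1,\omega/\omega_1)^{2-2a}$.*

## 3. Consistency of quadratic estimators

The first lemma supplies weights of arbitrarily small variance that reproduce a whole interval of power laws.

**Lemma 3.1.** *For every $\epsilon>0$ there is a real $v\in C_c^\infty(1,\infty)$ with*
$$\sup_{0\le\sigma\le1/2}|\hat v(\sigma)-1|+\|v\|_*\le\epsilon.$$

**Theorem 3.1.** *Let $B\subset(-1/2,1/2)^q$ be nonempty and let $1\le m=o(n)$. The following are equivalent.*

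*(i) $\|\mathbf d-\mathbf d'\|_\infty\le1/4$ for all $\mathbf d,\mathbf d'\in B$.*

*(ii) Some sequence of Hermitian quadratic estimators is relatively consistent for every process that satisfies H1 and H2 with $\mathbf d\in B$, whatever the values of $\alpha$, $K$ and $M_4$.*

*(iii) Some sequence of quadratic estimators satisfies $\mathcal E_n(1,1)\to0$ in probability for every centered Gaussian VARFIMA$(0,\mathbf d,0)$ process with $\mathbf d\in B$.*

By Proposition 2.1, the approach of PL therefore extends with quadratic estimators to sets such as $[0.2,0.45]^q$, where every component is long-range dependent. It cannot be extended to any set of diameter above $1/4$, even in the Gaussian parametric model.

## 4. Rate of convergence of quadratic estimators

Let $q=1$ and fix $-1/2<a<b<1/2$, $\alpha>0$, $K\ge0$ and $M_4\ge3$. Let $\mathcal F$ be the class of processes that satisfy H1 and H2 with these constants and $d\in[a,b]$. The mean and $G$ are unrestricted. Define
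$$R_n(l,m)=\inf_{f_n\text{ quadratic}}\ \sup_{\mathcal F}\ \{E\,\mathcal E_n(l,m)^2\}^{1/2},\qquad L=2(b-a),\qquad \kappa_0=\frac{2\alpha}{2\alpha+1}.$$
Assumption B4 of PL implies $m\le n^{\kappa_0}$ for large $n$.

For $L<1/2$, consider the slit strip
$$\mathcal D=\{z\in\mathbb C:-\alpha<\operatorname{Re}z<1/2\}\setminus[0,L].$$
Let $h_-$ be the bounded harmonic function in $\mathcal D$ with boundary value $1$ on the line $\operatorname{Re}z=-\alpha$ and $0$ on the rest of the boundary. Define $h_+$ in the same way for the line $\operatorname{Re}z=1/2$. For $0\le\kappa\le\kappa_0$, put
$$u_\kappa=\alpha(1-\kappa)h_-+\frac\kappa2h_+,\qquad \gamma(\kappa)=\max_{L\le\sigma\le1/2}u_\kappa(\sigma).\tag{4.1}$$
For $L\ge1/2$, put $\gamma(\kappa)=\kappa/2$. In the proofs, the left line carries the short-run bias, the right line carries the variance, and the slit carries the unknown value of $d$.

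**Lemma 4.1.** *(a) The function $\gamma$ is nondecreasing, $\gamma(0)>0$ if and only if $L<1/2$, and*
$$\kappa/2\le\gamma(\kappa)\le\kappa_0/2-\min(L,1/2)\,(\kappa_0-\kappa).$$

*(b) If $\gamma(\kappa)>\kappa/2$, there are $\sigma^*\in(L,1/2)$ and $Y>0$ such that $u_\kappa\ge\gamma(\kappa)$ on the boundary $\Gamma$ of the rectangle $[-\alpha,\sigma^*]\times[-Y,Y]$.*

**Lemma 4.2.** *Let $1\le j=j_n\le n^{\kappa_0}$ and $\log j/\log n\to\kappa$, possibly along a subsequence. Then, along that subsequence,*
$$\inf_vN(v;j,j)\le n^{-\gamma(\kappa)+o(1)}.$$

The next theorem shows that no quadratic form improves on this exponent.

**Theorem 4.1.** *Let $q=1$, $K>0$ and $1\le l\le m\le n^{\kappa_0}$, with $\log l/\log n\to\kappa$. Then*
$$R_n(l,m)=n^{-\gamma(\kappa)+o(1)}.$$
*The lower bound holds already for the Gaussian processes in $\mathcal F$ and the single frequency $\lambda_l$. The upper bound is attained by (2.1), with one function $v$ for each dyadic block of frequencies.*

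The case $l=1$ is the one relevant to Proposition 2.1. To evaluate it, recall Jacobi's zeta function of modulus $\tau\in(0,1)$,
$$Z(\varphi,\tau)=\int_0^\varphi\frac{c_\tau-\tau^2\sin^2t}{(1-\tau^2\sin^2t)^{1/2}}\,dt,$$
where $c_\tau$ is fixed by $Z(\pi/2,\tau)=0$. Let $Z^*(\tau)$ be its maximum over $0\le\varphi\le\pi/2$.

**Corollary 4.1.** *Let $q=1$, $0<b-a<1/4$ and $\tau=1-4(b-a)$. Then*
$$\frac{\alpha}{2\alpha+1}Z^*(\tau)\le\gamma(0)\le\frac12Z^*(\tau).$$
*If $K=0$, which is the ARFIMA$(0,d,0)$ model, and $m\le n^{1-\eta}$ for some $\eta>0$, then*
$$R_n(1,m)=n^{-Z^*(\tau)/2+o(1)}.$$

**Remark 4.1.** Estimators that are not quadratic do much better. Take $y=n^{\kappa_0-1}$. By Lemma 2.1, for $i=0,1$,
$$\int_1^2\tilde I(2^iyx)\,dx=G\,(2^iy)^{-2d}\int_1^2x^{-2d}dx\ \{1+O_P(n^{-\kappa_0/2})\}.$$
Solve these two equations, without the error terms, for $(\tilde G,\tilde d)$, in the manner of Robinson (1994). Then $\tilde G\omega_j^{-2\tilde d}$ has relative error $O_P(n^{-\kappa_0/2}\log n)$, uniformly in $j\le n^{\kappa_0}$ and over $\mathcal F$. The exponent $\kappa_0/2$ is the one found by Giraitis et al. (1997) for estimating $d$.

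By Lemma 4.1(a), quadratic estimators lose a power of $n$ whenever $\kappa<\kappa_0$, however short the interval $[a,b]$. The loss also occurs in probability, by (A.1) below. For $b-a=0.1$, numerical integration gives $Z^*(0.6)\approx0.100$. With $\alpha=2$, the exponent $\gamma(0)$ then lies between about $0.04$ and $0.05$, whereas $\kappa_0/2=0.4$. For $b-a=1/4$, consistency is possible but no power rate is.

## 5. The smoothed and the tapered periodogram

The positive part of Theorem 3.1 needs both signed weights and a rate of continuity for $f_Y$. If either is dropped, the admissible length falls from $1/4$ to zero.

**Proposition 5.1.** *Let $q=1$ and $-1/2<a<b<1/2$, and consider centered Gaussian processes. Let $T_n$ be quadratic forms such that $T_n/f(\lambda_1)\to1$ in probability when $f=\omega^{-2a}$. Suppose that either*

*(i) the windows of the $T_n$ are nonnegative, or*

*(ii) the same convergence holds for $f=\omega^{-2a}g$, for every positive, even, continuous $g$.*

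*Then, when $f=\omega^{-2b}$, we have $ET_n/f(\lambda_1)\to0$, and $T_n/f(\lambda_1)$ does not tend to $1$ in probability.*

The tapered periodogram satisfies (i), and so does the smoothed periodogram with nonnegative weights. Each of them is therefore relatively consistent for at most one value of $d$ in the Gaussian ARFIMA$(0,d,0)$ family.

Section 5.1 of PL states that the smoothed periodogram is $n^{1/2}$-consistent for negative parameters, and applies their theorem 3.1 on $(-1/4,0)^q$. Proposition 5.1 shows that this rate cannot hold throughout that range at the frequency $\lambda_1$, where their proof needs it. By Theorem 3.1, signed weights do give relative consistency on $(-1/4,0)^q$, and no quadratic estimator gives it on a larger cube.

## 6. Conclusions

Under H1 and H2, a quadratic spectral estimator can be relatively consistent on the whole band used by the GSE, with or without long-range dependence, exactly when each memory parameter is known to lie in an interval of length $1/4$. For one series, (4.1) gives the best rate exponent. At the lowest frequencies it is strictly smaller than what is obtained by estimating $d$ first.

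We have not determined the factor $n^{o(1)}$ in Theorem 4.1, or the rates for cross-spectra. The weights that attain the exponent are near-minimizers of the convex functional $N$, and we have no closed form for them.

## Appendix A: Proofs

We use the maximum principle for subharmonic functions that are bounded above in a subdomain of a half-plane. It requires no condition at infinity. For this and the two-constants theorem, see Ransford (1995).

A polynomial $U$ of degree at most two in Gaussian variables satisfies $\|U\|_4\le3\|U\|_2$ (Janson, 1997, chapter 5). The Paley–Zygmund inequality then gives
$$P\big(|U|\ge\|U\|_2/2\big)\ge1/144.\tag{A.1}$$
For such variables, convergence to zero in probability therefore implies convergence in $L^2$.

### Proof of Proposition 2.1

Fix $\eta\in(0,1)$. With probability tending to one, for all $j\le m$,
$$(1-\eta)G\preceq\Lambda_j(\mathbf d)^{-1}f_n(\lambda_j)(\Lambda_j(\mathbf d)^{-1})^*\preceq(1+\eta)G.$$
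Put $\boldsymbol\theta=\boldsymbol\delta-\mathbf d$, $t_j=\log j-m^{-1}\sum_{k\le m}\log k$ and $H_j=P_jGP_j^*$, where $P_j=\operatorname{diag}\{e^{\theta_r(t_j+i(\lambda_j-\pi)/2)}\}$. Let $H$ be the average of the $H_j$ and their complex conjugates. On the event above, for all $\boldsymbol\delta$,
$$S(\boldsymbol\delta)-S(\mathbf d)\ge\log\det H-\log\det G-q\log\frac{1+\eta}{1-\eta}.$$
The average of $\log\det H_j$ is $\log\det G$. The map $A\mapsto\log\det A-\log A_{rr}$ is concave on positive definite matrices, because it is the log-determinant of a Schur complement. Jensen's inequality gives, for each $r$ and large $m$,
$$\log\det H-\log\det G\ge\log\Big(\frac1m\sum_{j=1}^me^{2\theta_rt_j}\Big)\ge c\,\theta_r^2.$$
The last step uses $|\theta_r|\le1$, $\sum t_j=0$, $e^x\ge1+x+c'x^2\mathbf 1_{|x|\le2}$, and $1/4\le t_j\le1$ for $j\ge m/2$. Since $S(\widehat{\mathbf d})\le S(\mathbf d)$ and $\eta$ is arbitrary, the result follows. ∎

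### Proof of Lemma 2.1

We may take $\|G\|=1$. The mean does not affect the ordinates in use. Put $p=d_r+d_s$, so that $|p|\le2d^*<1$.

(a) This is the usual Fejér kernel estimate; compare theorem 2 of Robinson (1995a). Let $1\le k\le n/6$ and $f^0=(\Delta G\Delta^*)_{rs}$. The mean of $I_n^{rs}(\lambda_k)$ is the integral of $f_{rs}$ against a probability density bounded by $Cn/\{1+n^2(\lambda-\lambda_k)^2\}$.

Where $|\lambda-\lambda_k|\le\lambda_k/2$, we have
$$|f_{rs}(\lambda)-f^0(\lambda_k)|\le C\lambda_k^{-p}\big(|\lambda-\lambda_k|/\lambda_k+\lambda_k^\alpha\big).$$
Elsewhere this difference is at most $C(|\lambda|^{-p}+\lambda_k^{-p})$, and the kernel is at most $C/\{n\max(|\lambda|,\lambda_k)^2\}$. Integration gives
$$\omega_k^{p}\,|EI_n^{rs}(\lambda_k)-f^0(\lambda_k)|\le C\{k^{-1}\log(2k)+\lambda_k^\alpha\}.$$
Now $\omega_k^pf^0(\lambda_k)=g_{rs}e^{-i\lambda_k(d_r-d_s)/2}$, and $x/\omega_k=1+O(1/k)$ on $[\omega_k,\omega_{k+1})$. This proves (a) for $x\le1$. For $x>1$ it is trivial.

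(b) Let $U_k^r=\omega_k^{d_r}w_n^r(\lambda_k)$ for $1\le k\le n/6$. We first show that, for complex $c_k$,
$$E\Big|\sum_kc_kU_k^r\Big|^2\le C\sum_k|c_k|^2.\tag{A.2}$$
The left side equals $\int|\sum_kc_k\omega_k^{d_r}e_k|^2f_{rr}\,d\lambda$, where $e_k(\lambda)=(2\pi n)^{-1/2}\sum_te^{it(\lambda_k-\lambda)}$. These functions are orthonormal, and $|e_k|\le Cn^{-1/2}/|\lambda-\lambda_k|$.

Let $B_\nu$ be the part of the sum with $2^\nu\le k<2^{\nu+1}$, and let $b_\nu$ be the $\ell^2$ norm of the corresponding $c_k$. For $\ell\in\mathbb Z$, let $\Omega_\ell=\{2^\ell\le|\lambda|/\lambda_1<2^{\ell+1}\}$. Then
$$\|B_\nu\|_{L^2(\Omega_\ell)}\le C2^{-|\nu-\ell|/2}\|B_\nu\|_2.$$
This is trivial for $|\nu-\ell|\le1$. Otherwise it follows from Cauchy–Schwarz and $|\lambda-\lambda_k|\ge2^{\max(\nu,\ell)-1}\lambda_1$. Since $f_{rr}\le C\omega^{-2d_r}$, we get
$$\|B_\nu f_{rr}^{1/2}\|_{L^2(\Omega_\ell)}\le C2^{-(1/2-d^*)|\nu-\ell|}\,b_\nu.$$
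Young's convolution inequality now gives (A.2).

Thus the matrix that expresses $(U_k^r)_k$ in terms of the innovations has bounded operator norm. Consequently $\sum_kc_kU_k^r\overline{U_k^s}$ is a quadratic form in the innovations whose coefficient array has squared $\ell^2$ norm at most $C\sum|c_k|^2$.

Split this form into terms with equal time indices and terms with distinct ones, and group each part by the later time index. After centering, both parts are sums of martingale differences. The variance of each is at most a constant times the squared $\ell^2$ norm of its coefficients. This uses the fourth moment bound for the first part and the constant conditional covariance for the second. Truncation and Fatou's lemma justify the infinite sums. Hence
$$\operatorname{Var}\sum_kc_kU_k^r\overline{U_k^s}\le C\sum_k|c_k|^2.$$
The integral in (b) has this form. Since $\omega_{k+1}-\omega_k\le2\pi/n$, Cauchy–Schwarz gives $\sum|c_k|^2\le C\|\phi\|_2^2/(ny)$.

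(c) Put $\sigma=p-a_r-a_s\in[0,L]$ and $\phi(x)=v(x)x^{-\sigma}$. Then
$$\omega_j^pf_n^{rs}(\lambda_j)=\int_1^\infty\phi(x)\xi(\omega_jx)\,dx,\qquad \omega_j^pf_{rs}(\lambda_j)=g_{rs}+O((j/n)^\alpha).$$
By (a) and Cauchy–Schwarz, the mean of the integral is within $CN(v;l,m)$ of $g_{rs}$ for $l\le j\le m$.

Let $V(y)=\int\phi(x)(\xi-E\xi)(yx)\,dx$. Then $V(1)=0$ and $yV'(y)=-\int(x\phi)'(x)(\xi-E\xi)(yx)\,dx$. By (b),
$$E\sup_{y\ge\omega_l}|V(y)|^2\le2\int_{\omega_l}^1E|VV'|\,dy\le C\|v\|_*^2\int_{\omega_l}^1\frac{dy}{ny^2}\le\frac{C\|v\|_*^2}{l}.$$
Finally, $\omega_j^{2d_r}f_{rr}(\lambda_j)$ is bounded below when $m/n$ is small. ∎

### Proof of Lemma 2.2

We begin with a weighted Nikolskii inequality, of the kind studied by Mastroianni and Totik (2000). Let $p<1/2$, and let $P$ be a polynomial of degree less than $n$ with $\int|P(e^{i\lambda})|^2\omega^{-2p}d\lambda=1$.

The function $P(z)(1-z)^{-p}$ belongs to the Hardy space $H^2$. Hence $|P(z)|\le\sqrt n\,|1-z|^p$ on the circle $|z|=r:=1-1/n$. On that circle $r^2/z=\bar z$. Apply the maximum principle in $|z|\ge r$ to $P(z)(r/z)^n(1-r^2/z)^{-p}$. Since $|1-r^2e^{-i\lambda}|\asymp\max(\omega,\omega_1)$, we obtain
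$$|P(e^{i\lambda})|^2\omega^{-2p}\le Cn\min(1,\omega/\omega_1)^{-2p}.\tag{A.3}$$

By simultaneous diagonalization, $Q=\sum_k\beta_kc_kc_k'$, where the $\beta_k$ are nonzero and the variables $c_k'X$ are orthonormal. Then $\varsigma^2=2\sum\beta_k^2$. The polynomials $P_k(z)=\sum_tc_{kt}z^{t-1}$ are orthonormal for the weight $\omega^{-2a}$, and $W=\sum\beta_k|P_k|^2$.

At a given point, $\sum|P_k|^2$ is the largest value of $|P|^2$ over unit vectors $P$ in their span. So (A.3) with $p=a$ gives $\omega^{-2a}\sum|P_k|^2\le Cn\chi$. If $Q\mathbf 1=0$, every $P_k$ vanishes at $1$, and we instead apply (A.3) to $P(z)/(1-z)$ with $p=a-1$.

The first inequality of (2.2) follows from $|\beta_k|\le\varsigma$. For the second, the Cauchy–Schwarz and Jensen inequalities give
$$\Big|\sum_k\beta_k\int|P_k|^2\omega^{-2a}\phi\,d\lambda\Big|^2\le\varsigma^2\sum_k\int|P_k|^2\omega^{-2a}|\phi|^2\,d\lambda.\qquad∎$$

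### Proof of Lemma 3.1

Let $\mathcal V$ be the space of bounded measurable real functions on $[1,\infty)$ with bounded support. Fix a nonzero $\psi\ge0$ in $C_c^\infty(1,\infty)$. For $v_0\in\mathcal V$, the function $v(x)=\int v_0(t)\psi(x/t)\,dt/t$ belongs to $C_c^\infty(1,\infty)$. By Fubini's theorem and Minkowski's inequality,
$$\hat v=\hat v_0\hat\psi,\qquad\|v\|_*\le C\|v_0\|_2,\qquad\int|v|x^\alpha dx\le C\int|v_0|x^\alpha dx.\tag{A.4}$$
It is thus enough to approximate $(1/\hat\psi,0)$ by pairs $(\hat v_0,v_0)$ in $C[0,1/2]\times L^2(1,\infty)$. We show that these pairs are dense.

A continuous functional that annihilates them is given by a signed measure $\mu$ on $[0,1/2]$ and a function $g\in L^2$ with $g(x)=\int x^{-\sigma}\mu(d\sigma)$ almost everywhere. For $\operatorname{Re}z<0$,
$$\int\frac{\mu(d\sigma)}{\sigma-z}=\int_1^\infty g(x)x^{z-1}\,dx.$$
The right side is analytic in $\operatorname{Re}z<1/2$. By Stieltjes inversion, $\mu$ vanishes on $[0,1/2)$. Then $g(x)=\mu(\{1/2\})x^{-1/2}$, which belongs to $L^2$ only if it is zero. So the functional is zero, and the Hahn–Banach theorem gives density. ∎

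### Proof of Theorem 3.1

(i)⇒(ii). Take $a_r=\inf_Bd_r$ and $L=1/2$. Let $v_k$ be given by Lemma 3.1 with $\epsilon=1/k$. Use (2.1) with $v=v_{k(n)}$, where $k(n)\to\infty$ so slowly that $\int|v_{k(n)}|x\,dx\le\log(n/m)$ for large $n$.

A process that satisfies H1 also satisfies it with some $\alpha\le1$. Lemma 2.1(c) bounds its root mean square error by $C\{1/k(n)+(m/n)^\alpha\log(n/m)\}$, which tends to zero.

(ii)⇒(iii) is immediate.

(iii)⇒(i). Suppose that two points of $B$ have $r$-th coordinates $a$ and $b$, with $L=2(b-a)>1/2$. At each of these points take $f_Y=\mathrm I_q$, and let $X$ be the sample of the $r$-th component.

Let $T(c)$ be the value of $\operatorname{Re}f_n^{rr}(\lambda_1)$ after $X$ is replaced by $cX$. For $c\ne0$, (iii) gives $T(c)/f_{rr}(\lambda_1)\to c^2$ in probability. The combination
$$\{T(2)+T(-2)-T(1)-T(-1)\}/6$$
is a form $X'QX$ in $X$ alone. It satisfies $\omega_1^{2d}X'QX\to1$ under the density $\omega^{-2d}$, for both $d=a$ and $d=b$. By (A.1), the convergence holds in $L^2$.

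Put $\rho=\omega/\omega_1$. In the notation of Lemma 2.2, we have shown that
$$\epsilon_n:=\omega_1^{2a}\varsigma\to0,\qquad\int W\rho^{-2b}\,d\lambda\to1.$$
On $\{\rho\le1\}$, the first inequality of (2.2) gives $|W|\le Cn\epsilon_n$. Since $b<1/2$, this set contributes $O(\epsilon_n)$ to the integral. The second inequality, with $\phi=\rho^{-L}\mathbf 1_{\rho>1}$, bounds the remaining part by
$$C\epsilon_n\Big(n\int_{\rho>1}\rho^{-2L}\,d\lambda\Big)^{1/2}\le C\epsilon_n\Big(\sum_{k\ge1}k^{-2L}\Big)^{1/2}=O(\epsilon_n).$$
So the integral tends to zero, a contradiction. ∎

### Proof of Lemma 4.1

Only $L<1/2$ needs an argument. The function $\bar u(z)=\kappa_0/2-(\kappa_0-\kappa)\operatorname{Re}z$ agrees with $u_\kappa$ on both lines and is positive on the slit. Hence $0<u_\kappa<\bar u$ in $\mathcal D$. Together with $u_\kappa(1/2)=\kappa/2$, this gives the bounds in (a) and $\gamma(0)>0$.

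Comparison of boundary values gives
$$\partial_\kappa u_\kappa=h_+/2-\alpha h_-\ge\operatorname{Re}z-L.$$
The right side is nonnegative on $[L,1/2]$, so $\gamma$ is nondecreasing.

For (b), let $\sigma^*$ attain the maximum in (4.1). It is not an endpoint, because $\gamma(\kappa)>\kappa/2$. In each half-strip $\pm\operatorname{Im}z>1$, the function $\bar u-u_\kappa$ is bounded, harmonic and zero on the vertical sides. It therefore tends to zero uniformly as $|\operatorname{Im}z|\to\infty$. For $\operatorname{Re}z\le\sigma^*$ we have $\bar u(z)\ge\bar u(\sigma^*)>\gamma(\kappa)$. This settles the left side of $\Gamma$ and, for large $Y$, the horizontal sides.

For the right side, note that $u_\kappa$ is subharmonic in the whole strip, since it is nonnegative and vanishes on the slit. Fix $y>0$. In the half-strip $\operatorname{Im}z>y/2$, the function $u_\kappa(\bar z+iy)-u_\kappa(z)$ is bounded, subharmonic and zero on the boundary. It is therefore nonpositive. At $z=\sigma^*+iy$ this gives $u_\kappa(\sigma^*)\le u_\kappa(\sigma^*+iy)$. The case $y<0$ follows by symmetry. ∎

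### Proof of Lemma 4.2

*Case 1: $\gamma(\kappa)=\kappa/2$.* Fix an integer $p\ge2$. Choose $\varphi\in C_c^\infty(0,1)$ with integral $1$ and with vanishing moments of orders $1,\dots,p-1$. Put $h=n^{-1/p}$ and $v(x)=(hx)^{-1}\varphi(h^{-1}\log x)$. Then $\hat v=1+O(1/n)$ on $[0,L]$, $\|v\|_*=O(h^{-3/2})$ and $\int|v|x^\alpha dx=O(1)$. Since $(j/n)^\alpha\le j^{-1/2}$, we get $N(v;j,j)=O(n^{3/(2p)}j^{-1/2})$. As $p$ is arbitrary, the claim follows.

*Case 2: $\gamma(\kappa)>\kappa/2$.* Take $\Gamma$ from Lemma 4.1. In (A.4), choose $\psi$ with support in $(1,e^{1/Y})$, so that $\operatorname{Re}\hat\psi>0$ on and inside $\Gamma$.

By (A.4), $\inf_vN(v;j,j)\le C\delta_n$, where $\delta_n$ is the distance from $(1/\hat\psi,0,0)$ to the subspace
$$\big\{\big(\hat v_0,\ j^{-1/2}v_0,\ (jx/n)^\alpha v_0\big):v_0\in\mathcal V\big\}$$
of $C[0,L]\times L^2(1,\infty)\times L^1(1,\infty)$, equipped with the sum of the norms. By the Hahn–Banach theorem, $\delta_n=\int\hat\psi^{-1}d\mu$ for a signed measure $\mu$ on $[0,L]$, of total variation at most $1$, such that almost everywhere on $[1,\infty)$
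$$\int x^{-\sigma}\mu(d\sigma)=g_1(x)+g_2(x),\qquad\|g_1\|_2\le j^{-1/2},\qquad|g_2(x)|\le(jx/n)^\alpha.$$
Define
$$\Phi(z)=\int\frac{\mu(d\sigma)}{\sigma-z},\qquad\Phi_1(z)=\int_1^\infty g_1(x)x^{z-1}dx,\qquad\Phi_2=\Phi-\Phi_1.$$
These functions have the following properties.

- $\Phi$ is analytic off the slit, and $|\Phi(z)|\le1/\operatorname{dist}(z,[0,L])$.
- $\Phi_1$ is analytic in $\operatorname{Re}z<1/2$, and $|\Phi_1(z)|\le j^{-1/2}(1-2\operatorname{Re}z)^{-1/2}$.
- For $\operatorname{Re}z<-\alpha$, $\Phi_2(z)=\int_1^\infty g_2(x)x^{z-1}dx$, so that $|\Phi_2(z)|\le(j/n)^\alpha/|\operatorname{Re}z+\alpha|$.

Since $\Phi_1/\hat\psi$ is analytic inside $\Gamma$, Cauchy's formula gives
$$\delta_n=\Big|\frac1{2\pi i}\oint_\Gamma\frac{\Phi_2(z)}{\hat\psi(z)}\,dz\Big|\le C\max_\Gamma|\Phi_2|.$$
Let $\theta=\liminf\{-\log\max_\Gamma|\Phi_2|/\log n\}\in[0,\infty]$ and $\theta'=\min(\theta,\kappa/2)$. We must show that $\theta\ge\gamma(\kappa)$.

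For small $\eta>0$, the function $\Phi_2$ is bounded on
$$\mathcal D_\eta=\{z:-\alpha<\operatorname{Re}z<1/2-\eta,\ \operatorname{dist}(z,[0,L])>\eta\},$$
and the closure of this set contains $\Gamma$. We bound $\Phi_2$ on the three parts of the boundary.

- Around the slit, $|\Phi_2|\le C_\eta$.
- On the left line, $|\Phi_2|\le n^{-\alpha(1-\kappa)+o(1)}$. This follows from the three-lines theorem between $\operatorname{Re}z=-\alpha-\eta'$ and $\operatorname{Re}z=-\alpha/2$, with $\eta'>0$ arbitrarily small.
- The right line lies outside $\Gamma$, where $|\Phi|\le\max_\Gamma|\Phi|$ because $\Phi(\infty)=0$. On that line, therefore, $|\Phi_2|\le\max_\Gamma|\Phi_2|+C_\eta j^{-1/2}\le n^{-\theta'+o(1)}$.

Apply the maximum principle in $\mathcal D_\eta$ to
$$\frac{\log|\Phi_2|}{\log n}+\alpha(1-\kappa)h_-+\theta'h_+.$$
The functions $h_\pm$ are uniformly continuous, since they are continuous on the closed strip and approach affine functions at infinity. Let $n\to\infty$ and then $\eta\to0$. Lemma 4.1(b) and $h_+\le1$ give
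$$\theta\ge\min_\Gamma\{\alpha(1-\kappa)h_-+\theta'h_+\}\ge\gamma(\kappa)-(\kappa/2-\theta').$$
If $\theta'=\theta$, this contradicts $\gamma(\kappa)>\kappa/2$. Hence $\theta'=\kappa/2$ and $\theta\ge\gamma(\kappa)$. ∎

### Proof of Theorem 4.1

*Upper bound.* Divide $\{l,\dots,m\}$ into $O(\log n)$ blocks, each contained in an interval $[j,2j]$ with $l\le j\le m$. On each block use (2.1) with $a_1=a$ and a function $v$ that minimizes $N(v;j,j)$ to within $1/n$. Lemma 2.1(c) gives
$$R_n(l,m)\le C(\log n)^{1/2}\Big\{\max_{l\le j\le m}\inf_vN(v;j,j)+n^{-\kappa_0/2}\Big\}.$$
For the maximizing $j$, every limit point of $\log j/\log n$ lies in $[\kappa,\kappa_0]$. Lemmas 4.2 and 4.1(a) now give $R_n(l,m)\le n^{-\gamma(\kappa)+o(1)}$.

*Lower bound.* Let $\theta>\gamma(\kappa)$. Suppose that, along a subsequence, a form $X'QX$ estimates $f(\lambda_l)$ with relative root mean square error at most $\epsilon=n^{-\theta}$ for every Gaussian process in $\mathcal F$. The mean is arbitrary, so a finite risk forces $Q\mathbf 1=0$. From now on we use centered Gaussian processes. They satisfy H2 by the Wold decomposition, since their log-densities below are integrable. Define
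$$F(z)=\int W(\lambda)\,(\omega/\omega_l)^{-2a-z}\,d\lambda.$$
Since $W=O(\omega^2)$ at the origin, $F$ is analytic in $\operatorname{Re}z<2$.

The bias under the densities $\omega^{-2d}$, $a\le d\le b$, gives
$$|F(\sigma)-1|\le n^{-\theta}\qquad(0\le\sigma\le L).\tag{A.5}$$

Under $\omega^{-2a}$ we have $\varsigma\le\epsilon\omega_l^{-2a}$. Lemma 2.2 gives
$$|F(z)|^2\le Cn\epsilon^2\int(\omega/\omega_l)^{-2\operatorname{Re}z}\min(1,\omega/\omega_1)^{2-2a}\,d\lambda.\tag{A.6}$$
Hence $|F|\le n^C$ for $-\alpha-1\le\operatorname{Re}z\le1$, and
$$|F(z)|\le C\epsilon\,(l\log n)^{1/2}=n^{\kappa/2-\theta+o(1)}\qquad(\operatorname{Re}z=1/2).\tag{A.7}$$
In particular $F(1/2)\to0$. If $L\ge1/2$, this already contradicts (A.5). Assume then that $L<1/2$.

Let $\operatorname{Re}z=-\alpha$, $|\zeta|=1$ and $K'=\min(K,2^{-\alpha-1})$. The density
$$f=\omega^{-2a}\big\{1+K'\omega_l^\alpha\operatorname{Re}[\zeta(\omega/\omega_l)^{-z}]\big\}$$
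satisfies H1, and the factor in braces lies in $[1/2,3/2]$. For this density,
$$\omega_l^{2a}\{E(X'QX)-f(\lambda_l)\}=F(0)-1+K'\omega_l^\alpha\operatorname{Re}[\zeta(F(z)-1)].$$
The left side is at most $3\epsilon/2$ in absolute value. A suitable choice of $\zeta$ gives
$$|F(z)-1|\le C\epsilon\,\omega_l^{-\alpha}=n^{\alpha(1-\kappa)-\theta+o(1)}\qquad(\operatorname{Re}z=-\alpha).\tag{A.8}$$

We next transfer these bounds to $F'$. Every $z_0\in\partial\mathcal D$ is the center of a disc of radius $L/2$ that has one radius contained in $\partial\mathcal D$. On the disc, $|F|\le n^C$. On that radius, by (A.5), (A.7) or (A.8), either $|F|$ or $|F-1|$ is at most $n^{u_\kappa(z_0)-\theta+o(1)}$.

The harmonic measure of the radius in the slit disc tends to $1$ at the center. Apply the two-constants theorem, and then Cauchy's estimate on a circle of arbitrarily small fixed radius about $z_0$. This gives
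$$|F'(z_0)|\le n^{u_\kappa(z_0)-\theta+o(1)},\quad\text{uniformly in }z_0\in\partial\mathcal D.$$
The function $F'$ is bounded in $\mathcal D$, so the maximum principle extends this inequality to all of $\mathcal D$. Therefore
$$1-o(1)\le|F(L)-F(1/2)|\le\int_L^{1/2}|F'(\sigma)|\,d\sigma\le n^{\gamma(\kappa)-\theta+o(1)}\longrightarrow0,$$
a contradiction. ∎

### Proof of Corollary 4.1

The map $x=1-2z$ sends the right line to the imaginary axis, the slit to $[\tau,1]$, and the segment $[L,1/2]$ to $[0,\tau]$. On $\{\operatorname{Re}x>0\}\setminus[\tau,1]$, define
$$M(x)=\operatorname{Re}\int_0^x\frac{c_\tau-t^2}{\{(\tau^2-t^2)(1-t^2)\}^{1/2}}\,dt,$$
with the root positive at $0$. Then $M(\tau\sin\varphi)=Z(\varphi,\tau)$, and so $M(\tau)=0$.

The differential is purely imaginary along the imaginary axis and along both sides of the slit. Thus $M$ is single-valued and harmonic, and it vanishes on both sets. The integrand is $1+O(|t|^{-2})$ at infinity, so $\operatorname{Re}x-M(x)$ is bounded. By the maximum principle it lies in $[0,1]$.

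It follows that $2\alpha\le M\le2\alpha+1$ on the line $\operatorname{Re}x=2\alpha+1$. Hence, in $\mathcal D$,
$$2\alpha\,h_-(z)\le M(1-2z)\le(2\alpha+1)\,h_-(z).$$
Since $\gamma(0)=\alpha\max_{[L,1/2]}h_-$, the first assertion follows.

Now let $K=0$, so that $\mathcal F$ does not depend on $\alpha$. For every large $\alpha$ we have $m\le n^{\kappa_0}$, and Theorem 4.1 for the larger class with $K=1$ gives $R_n(1,m)\le n^{-\kappa_0Z^*(\tau)/2+o(1)}$.

For the lower bound, repeat the preceding proof with $l=1$. In place of (A.8), use $|F|\le C\epsilon n^{\alpha+1/2}$ on $\operatorname{Re}z=-\alpha$, which follows from (A.6). This excludes every $\theta>(\alpha+1/2)\max_{[L,1/2]}h_-$, and hence every $\theta>Z^*(\tau)/(2\kappa_0)$. Letting $\alpha\to\infty$ in both bounds completes the proof. ∎

### Proof of Proposition 5.1

Let $W_n$ be the window of $T_n$, and put $\rho=\omega/\omega_1$. By (A.1), $\int W_n\rho^{-2a}d\lambda\to1$ and $\epsilon_n=\omega_1^{2a}\varsigma\to0$.

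We claim that $\int|W_n|\rho^{-2a}d\lambda$ is bounded. Under (i) this is clear. Under (ii), (A.1) shows that $\int W_n\rho^{-2a}g\,d\lambda$ converges for every positive, even, continuous $g$. By linearity it converges for every even continuous $g$, and the claim follows from the uniform boundedness principle.

Fix $A>1$. Use the first inequality of (2.2) on $\{\rho\le A\}$ and the claim on $\{\rho>A\}$. This gives
$$\int|W_n|\rho^{-2b}\,d\lambda\le C_A\epsilon_n+CA^{-2(b-a)}.$$
Let $n\to\infty$ and then $A\to\infty$. Thus $ET_n/f(\lambda_1)\to0$ when $f=\omega^{-2b}$. By (A.1), the ratio $T_n/f(\lambda_1)$ cannot tend to $1$ in probability. ∎
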